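# Causal Inference with Sparse Deep Networks When No Subject Has Complete Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Large observational studies often combine many covariates, unknown nonlinear relationships and missing entries. The Causal-StoNet of Fang and Liang (2024) was designed for such data, but its two theorems assume that every covariate is observed. We extend the theory to samples that may contain no complete record. The relevant covariates form an unknown set, which only needs to be recorded for a fraction $\eta$ of the subjects. Within each of finitely many observed strata, the missing pattern is independent of the data and otherwise arbitrary. No imputation model is used. For sparse networks with complexity $\Gamma$ and approximation error $\varpi$, we estimate the average treatment effect at the rate
$$
\frac1{\sqrt{n\eta}}+\varpi^2+\frac{\Gamma}{n\eta}+\min\left\{\sqrt{\frac{\log(e/\eta)}{n\eta}},\ \frac{\log(e/\eta)}{n\nu}\right\},
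$$
where $\nu\ge0$ is a lower bound on the probability that two competing covariate sets are recorded together. The last three terms bound the squared errors of the propensity score and the outcome function. Both rates are minimax up to constants when covariate selection dominates $\Gamma$. For fixed $\eta\le 1/3$, root-$n$ estimation needs no joint records at all, whereas uniform asymptotic normality has a threshold at $\nu\asymp n^{-1/2}$.

## 1 Introduction

The average treatment effect (ATE) is a central target of observational studies. Let $X\in[-1,1]^p$ be the covariates, $A\in\{0,1\}$ the treatment and $Y=Y(A)$ the outcome. The ATE is $\tau^*=\mathbb E[Y(1)-Y(0)]$. Write $\pi^*(x)=\mathbb P(A=1\mid X=x)$ and $\mu^*(x,a)=\mathbb E(Y\mid X=x,A=a)$. Given a fitted pair $f=(\pi_f,\mu_f)$, the augmented inverse probability weighting (AIPW) estimator averages
$$
\varphi_f=\mu_f(X,1)-\mu_f(X,0)+\frac{A-\pi_f(X)}{\pi_f(X)\{1-\pi_f(X)\}}\{Y-\mu_f(X,A)\}. \tag{1}
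$$

Fang and Liang (2024) obtain both functions from one sparse network, the Causal-StoNet. Their Theorem 1 gives convergence rates and selection consistency, and their Theorem 2 gives uniformly valid inference for $\tau^*$. They also propose algorithms for missing covariates, but neither theorem covers that case.

Missing covariates cause two difficulties when $p$ is large. First, a small fraction of missing entries can leave no complete record, which rules out weighting of complete cases. Second, networks with different inputs can be evaluated on different subjects. Fast rates ordinarily come from comparing two similar models on the same subjects, so that most of the noise cancels. Here two models may have few subjects in common, or none.

We address these difficulties by ranking the networks repeatedly. Each subject is assigned the best-ranked network that can be evaluated on that subject, and this network serves as a control variate for all the others. The approach has three merits.

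1. **No complete records and no imputation model.** The covariate distribution is arbitrary. We only require that the unknown relevant covariates be recorded together with probability at least $\eta$.

2. **Optimal rates.** The network complexity $\Gamma$ is divided by the effective sample size $n\eta$. A shortage of joint records adds a term that involves neither the dimension nor the network size. Our lower bounds match without logarithmic gaps in the high-dimensional regime.

3. **A threshold for normal inference.** Suppose that $\eta\le1/3$ is fixed and the usual rate conditions hold. Wald intervals are uniformly valid if competing covariate sets share many more than $\sqrt n$ subjects. If they share many fewer, root-$n$ estimation remains possible, but no root-$n$ estimator has a centered normal limit uniformly over the model.

With complete data, our bounds dispense with the connectivity restriction $r=o(n^{3/16})$ and the width factor of Fang and Liang. That special case follows from known arguments. The contribution of this paper is the theory for incomplete data.

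**Related Works.** For complete data, inference with learned nuisance functions is developed by Chernozhukov et al. (2018), Farrell et al. (2021) and Fan et al. (2025). The sharpest bounds we know for general learners are those of Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026). They focus on the partially linear model and allow nuisance functions of unequal difficulty. With a common complexity and approximation error, the best of these bounds is $n^{-1/2}+\varpi^2+\Gamma/n$, which is our rate at $\eta=\nu=1$.

Semiparametric methods for missing covariates usually require complete records to occur with positive probability (Robins et al., 1994; Sun and Tchetgen Tchetgen, 2018; Yang et al., 2019; Levis et al., 2025). In return, they allow richer missingness mechanisms than ours. An alternative is to assume that the recorded covariates remove confounding for every subject (Mayer et al., 2020), which we do not assume. For sparse linear regression, Loh and Wainwright (2012) and Wang et al. (2019) avoid complete records by estimating pairwise moments. Ma et al. (2025) use deep networks to predict the outcome from whichever covariates are recorded, which is a different target from $\mu^*$. To our knowledge, neither the rates nor the threshold below have been obtained before.

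Several ingredients have precedents. Using the highest-ranked available predictor is the benchmark for sleeping experts in Kleinberg et al. (2010). Saad and Blanchard (2021) show that observing two experts at once, instead of one, permits fast rates. Johnson and Zhang (2013) refresh a control variate over successive epochs. Other borrowed arguments are credited in the proofs.

## 2 A Brief Review of the Causal-StoNet

A Causal-StoNet is a feedforward network in which the treatment occupies one hidden unit. The sigmoid of the input to that unit is $\pi_f(x)$. Setting the unit to $a$ and completing the forward pass gives $\mu_f(x,a)$. Auxiliary noise is added to the hidden layers during training, but it does not enter these two functions.

We use the sparse class that Fang and Liang adopt from Sun et al. (2022). Fix an architecture with $H$ layers, hidden widths at most $\bar L$, and a fixed 1-Lipschitz activation $\psi$. Let $\mathcal N$ contain the networks with at most $r$ nonzero parameters, each bounded by $n^{C_1}$ for a constant $C_1>0$, that use at most $s$ covariates, where $1\le s\le r$. Write $S_f$ for the set of covariates used by $f$. We clip $\pi_f$ to $[\zeta,1-\zeta]$ and $\mu_f$ to $[-B,B]$, where $\zeta\in(0,1/2)$ and $B\ge1$ are known constants. Define
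$$
d^2(f)=\mathbb E\{\pi_f(X)-\pi^*(X)\}^2+\mathbb E\{\mu_f(X,A)-\mu^*(X,A)\}^2,
$$
$$
\Gamma=C_*\,(rH\log n+r\log\bar L+s\log p).
$$
The constant $C_*\ge2$ comes from the following standard discretization; compare Schmidt-Hieber (2020).

**Lemma 1.** *Let $r\le n$. For some $C_*$ depending only on $C_1$ and $\psi$, there is a set $\mathcal F\subset\mathcal N$ that contains the zero network and satisfies $\log|\mathcal F|\le\Gamma$. For every $f\in\mathcal N$, it contains an $\bar f$ with $S_{\bar f}\subset S_f$ whose two outputs are uniformly within $1/n$ of those of $f$.*

Let $\varpi$ denote the approximation error of $\mathcal N$. For complete data and $r=o(n^{3/16})$, Fang and Liang bound the squared propensity error by $O(\varpi^2+\Gamma/n)+o(n^{-1/2})$, up to an exponentially small term. In their outcome bound, the first term is multiplied by $\bar L^2$. They obtain asymptotic normality under conditions that make both bounds $o(n^{-1/2})$.

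## 3 Causal-StoNet with Missing Covariates

### 3.1 The Model

Let $R\subset\{1,\dots,p\}$ be the set of recorded covariates, and let $W\in\{1,\dots,K\}$ be a stratum that is always recorded. The stratum may encode the treatment, a binary or grouped outcome, and discrete baseline variables. We observe $n$ independent copies of $(W,R,X_R,A,Y)$. Write $Z=(X,A,Y)$, and define the *availability* of a covariate set $S$ by
$$
q(S)=\min_k\mathbb P(S\subset R\mid W=k).
$$

**Assumption 1** (Data generating process). $\{Y(0),Y(1)\}$ is independent of $A$ given $X$. Moreover, $\zeta\le\pi^*\le1-\zeta$, $|\mu^*|\le B$, and $U=Y-\mu^*(X,A)$ satisfies $\mathbb E(e^{|U|/B}\mid X,A)\le2$.

**Assumption 2** (Missingness). $R$ is independent of $Z$ given $W$, and $w_k=\mathbb P(W=k)\ge\zeta$ for all $k$.

**Assumption 3** (Availability). For given $\eta\in(0,1]$, $\nu\in[0,\eta]$ and $\varpi\in[0,1]$:

- (a) Some $f^\circ\in\mathcal N$ satisfies $d(f^\circ)\le\varpi$ and $q(S_{f^\circ})\ge\eta$.
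- (b) If $|S|,|S'|\le s$ and $q(S),q(S')\ge\eta/2$, then $q(S\cup S')\ge\nu$.

The tail condition covers the Gaussian and binary outcomes modeled by Fang and Liang. The law of $R$ in each stratum is unknown, and $K=1$ corresponds to missingness completely at random. Part (b) is vacuous when $\nu=0$, which is allowed.

Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1–3. The architecture and the quantities $p,r,s,\eta,\nu,\varpi$ may depend on $n$. Put
$$
N=n\eta,\qquad\lambda=\log(e/\eta),\qquad
\delta_m=\frac{\Gamma}{m\eta}+\min\left\{\sqrt{\frac\lambda{m\eta}},\ \frac\lambda{m\nu}\right\}, \tag{2}
$$
with $\lambda/0=\infty$. We assume throughout that $\Gamma=o(N)$. Hence $N\to\infty$ and $\delta_n\to0$, and $1\le\lambda\le\Gamma$ for large $n$.

### 3.2 Iterated Ranking for Training the Network

Up to a term that does not involve $f$, the squared loss is
$$
\ell_f(Z)=\pi_f(X)^2-2A\pi_f(X)+\mu_f(X,A)^2-2Y\mu_f(X,A).
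$$
It can be computed whenever $S_f\subset R$. Averaging each loss over its available subjects leads to the standard bound $\sqrt{\Gamma/N}$ on the excess risk. Comparing pairs of networks on their common subjects leads to $\Gamma/(n\nu)$. The following procedure attains $\delta_n$.

**Algorithm 1.** Set $\xi=(\Gamma/N)^{1/4}$. Let $\mathcal F_0$ contain those $f\in\mathcal F$ for which $S_f$ is recorded in at least a fraction $(1-\xi)\eta$ of every stratum. Initialize the score $Q\equiv0$ on $\mathcal F_0$.

Set $J=\lceil\log_4(N/\Gamma)\rceil$. Take disjoint batches of sizes $m_j=\lfloor2^{-j}n\rfloor$ and process them in the order $j=J,\dots,1$. In a batch of size $m$, let $\hat w_k$ be the stratum proportions and let $I_k(f)=\{i:W_i=k,\ S_f\subset R_i\}$. Perform three steps.

- (a) *References.* Let $g_0$ minimize $Q$ over $\mathcal F_0$. For each subject $i$, let $g_i$ minimize $Q$ over $\{g\in\mathcal F_0:S_g\subset R_i\}$.

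- (b) *Comparison with the leader.* If $|I_k(g)\cap I_k(g_0)|\ge\sqrt{\lambda m\eta}$, let $\hat D_k(g)$ be the average of $\ell_g-\ell_{g_0}$ over this intersection. Otherwise, let it be the average of $\ell_g$ over $I_k(g)$ minus the average of $\ell_{g_0}$ over $I_k(g_0)$.

- (c) *Score updating.* Replace $Q$ by
$$
Q'(f)=\sum_k\frac{\hat w_k}{|I_k(f)|}\sum_{i\in I_k(f)}\left\{\ell_f(Z_i)-\ell_{g_i}(Z_i)+\hat D_k(g_i)\right\}. \tag{3}
$$

Return a minimizer $\hat f$ of the final score $Q$. Ties are broken in a fixed order, and empty averages are zero.

Only the differences $\ell_f-\ell_{g_i}$ in (3) require a union bound over all networks. They have small variance when $f$ is good, because $g_i$ is ranked at least as high as $f$. The errors of $\hat D_k(g_i)$ are larger, but they form a single list of $m$ numbers that does not depend on $f$. Averaging an arbitrary fraction $\eta$ of this list costs only $\log(e/\eta)$. The algorithm uses neither $\nu$ nor $\varpi$.

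For covariate selection, let $\mathcal I_j$ be the infimum of $d^2(f)$ over all pairs of measurable functions that do not depend on $x_j$.

**Theorem 1.** *The following statements hold uniformly over $\mathcal P_n$.*

*(a) (Propensity score and outcome functions)*
$$
d^2(\hat f)\le2\varpi^2+O_P(\delta_n).
$$

*(b) (Covariate selection) Let $\varpi^2+\delta_n=o(\kappa_n)$, and suppose that $\mathcal I_j\ge2\kappa_n$ for every $j\in S_{f^\circ}$. Let $\hat S$ be the intersection of the sets $S_f$ over all $f\in\mathcal F_0$ with $Q(f)\le Q(\hat f)+\kappa_n$. Then $\mathbb P(\hat S=S_{f^\circ})\to1$.*

Part (b) uses a signal condition in place of the structural identifiability assumption of Fang and Liang. It recovers covariates, and makes no claim about individual connections.

### 3.3 Inference for the Average Treatment Effect

Run Algorithm 1 on the first $n_0=\lceil\iota n\rceil$ subjects, with $n_0$ in place of $n$ and the same $\mathcal F$ and $\Gamma$, where
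$$
\iota=\min\{1/2,\ (\sqrt N\delta_n)^{1/2}\}.
$$
Among the remaining $n'=n-n_0$ subjects, let $n_k$ belong to stratum $k$, and put $\tilde w_k=n_k/n'$. Let $G_k$ consist of the first $\lceil\eta n_k\rceil$ of these subjects for whom $S_{\hat f}$ is recorded, or all such subjects if there are fewer. This cap makes the limiting variance the same whichever covariate set is selected.

Let $\bar\varphi_k$ and $\hat v_k$ be the empirical mean and variance of $\varphi_{\hat f}$ over $G_k$. Define
$$
\hat\tau=\sum_k\tilde w_k\bar\varphi_k,\qquad
\hat V=\sum_k\tilde w_k\{\hat v_k+\eta(\bar\varphi_k-\hat\tau)^2\}.
$$
With $\varphi_*$ denoting (1) at the true functions, put
$$
V=\mathbb E\operatorname{Var}(\varphi_*\mid W)+\eta\operatorname{Var}\{\mathbb E(\varphi_*\mid W)\}.
$$

**Theorem 2.** *(a) (Convergence rate) Uniformly over $\mathcal P_n$,*
$$
\hat\tau-\tau^*=O_P(N^{-1/2}+\varpi^2+\delta_n).
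$$

*(b) (Uniformly valid inference) Suppose that*
$$
\varpi^2=o(N^{-1/2}),\qquad\Gamma=o(\sqrt N),\qquad\lambda\sqrt N=o(n\nu). \tag{4}
$$
*Fix $v_0>0$. Uniformly over the laws in $\mathcal P_n$ with $V\ge v_0$,*
$$
\sqrt{N/V}\,(\hat\tau-\tau^*)\xrightarrow{d}\mathrm N(0,1),\qquad\hat V/V\xrightarrow{p}1.
$$
*Consequently, the coverage of $\hat\tau\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat V/N}$ converges uniformly to $1-\alpha$.*

We always have $V\le V_\tau:=\operatorname{Var}(\varphi_*)$, the complete-data efficiency bound, with equality if $K=1$ or $\eta=1$. The estimator is asymptotically as precise as the stratified mean of the true scores $\varphi_*$ over a fraction $\eta$ of each stratum.

When (4) fails, part (a) still gives uniformly valid asymptotic intervals of half-width $C(N^{-1/2}+\varpi^2+\delta_n)$. The constant depends only on $\alpha$, $\zeta$ and $B$.

## 4 Examples and Lower Bounds

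### 4.1 Examples

*Complete data.* Here $\eta=\nu=1$ and $\delta_n\le2\Gamma/n$. Both squared nuisance errors are $O_P(\varpi^2+\Gamma/n)$. Efficient inference holds whenever $\varpi^2+\Gamma/n=o(n^{-1/2})$, which is implied by the rate conditions of Fang and Liang.

*Entrywise missingness.* Suppose that each covariate is recorded independently with a fixed probability $\rho\in(0,1)$, independently of the data. If $p/\log n\to\infty$, then with probability tending to one the sample has no complete record. We may take $\eta=\rho^s$ and $\nu=\eta^2$. The last condition in (4) becomes $\lambda^2=o(n\eta^3)$. The bound from pairwise comparisons would instead require $\Gamma^2=o(n\eta^3)$.

*Arbitrary measurement panels.* Suppose that each subject receives a panel of measurements, and that an unknown subgroup of fixed proportion $\eta$ in each stratum receives all the relevant ones. The panels may differ for every subject. Taking $\nu=0$, Theorem 2(a) gives root-$n$ consistency whenever $\Gamma=O(\sqrt n)$ and $\varpi^2=O(n^{-1/2})$. These are the same rate conditions as for complete data.

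### 4.2 Lower Bounds

Let $\underline\delta_n$ be $\delta_n$ with $\Gamma$ replaced by $s\log p$.

**Theorem 3.** *Let $K=1$, $\zeta\le1/3$, $B\ge3$ and $\eta\le1/3$. Suppose that $\psi$ is nonconstant, every hidden layer has at least two units, $r\ge2s+5H$, and $p\ge\max(n,s^3)$. There is a constant $c>0$ for which the following statements hold.*

*(a) (Nuisance functions) For all large $n$,*
$$
\inf_{\tilde\pi}\sup_{P\in\mathcal P_n}\mathbb P\left\{\|\tilde\pi-\pi^*\|_{L^2(P)}^2\ge c(\varpi^2+\underline\delta_n)\right\}\ge3/8.
$$
*The same bound holds for $\mu^*$.*

*(b) (Treatment effect) For all large $n$,*
$$
\inf_{\tilde\tau}\sup_{P\in\mathcal P_n}\mathbb P\left\{|\tilde\tau-\tau^*|\ge c(N^{-1/2}+\varpi^2+\underline\delta_n)\right\}\ge3/8.
$$

*(c) (Failure of normal inference) Let $\eta$ be fixed and $\nu=o(n^{-1/2})$. No estimator satisfies both $\tilde\tau-\tau^*=O_P(n^{-1/2})$ and $\mathbb P(\tilde\tau>\tau^*)\to1/2$ uniformly over the laws in $\mathcal P_n$ with $V\ge1$.*

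Theorems 1(a) and 2(a) are therefore minimax up to constants whenever $\Gamma\asymp s\log p$. This holds, for example, if $H=O(1)$, $r=O(s)$ and $\bar L\le p$. Each construction for (a) and (b) keeps the laws of $X$ and $R$ fixed. Thus even exact knowledge of the covariate distribution would not improve the worst-case rates.

For fixed $\eta\le 1/3$ and $\varpi^2+\Gamma/n=o(n^{-1/2})$, the three theorems give the following picture.

| Joint availability | Minimax $L^2$ nuisance error | Root-$n$ estimation | Uniform centered normal limit at rate $\sqrt n$ |
|---|---|---|---|
| $\sqrt n\,\nu\to\infty$ | $o(n^{-1/4})$ | possible | possible |
| $\sqrt n\,\nu\to0$ | of order $n^{-1/4}$ | possible | impossible |

## 5 Some Variants

**Other learners.** The upper bounds use the network structure only through Lemma 1. They apply to any finite family of clipped pairs with log-cardinality at most $\Gamma$, provided that $\Gamma\ge\lambda$ and Assumption 3 holds for that family.

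**Known missing-at-random mechanisms.** Suppose that $\mathbb P(R=D\mid Z)=\omega_D(X_D,A,Y)$ is known, as in a planned missing-data design. The patterns need not be monotone. Put $\underline\omega_D=\inf\omega_D$. Keep a subject's covariates with probability $\underline\omega_R/\omega_R(X_R,A,Y)$, and erase them otherwise. Given $Z$, each nonempty pattern $D$ then has probability $\underline\omega_D$, so the new pattern is independent of $Z$. Theorems 1 and 2 apply with $K=1$ and $q(S)=\sum_{D\supset S}\underline\omega_D$ for nonempty $S$.

**Many strata.** Assumption 2 bounds the number of strata. Without joint records, this restriction cannot be dropped, even if the mechanism is known and $K$ grows arbitrarily slowly.

**Proposition 1.** *Take $\zeta$, $B$, $p$ and the network class as in Theorem 3, with $\eta=1/2$ and $\nu=\varpi=0$. Replace the condition $w_k\ge\zeta$ by $w_k=1/K$, where $K\le s$. For large $n$, every estimator of $\tau^*$ has error at least $cK^{1/4}n^{-1/2}$ with probability at least $3/8$ under some law in this model.*

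## 6 Conclusion

We have extended the convergence and inference theory of the Causal-StoNet to high-dimensional samples without complete records. Missingness reduces the sample size from $n$ to $n\eta$, and adds a dimension-free cost for comparing covariate sets that are rarely recorded together. That cost is unavoidable. For fixed $\eta$ it preserves root-$n$ estimation, although it can rule out normal inference.

The results have limits. Algorithm 1 searches a finite network class exhaustively, so our guarantees are statistical and do not cover the stochastic gradient algorithm of Fang and Liang. We have not shown that the first two terms of $\Gamma$ are necessary when they dominate $s\log p$. Normal inference at the boundary $\nu\asymp n^{-1/2}$, and unknown mechanisms driven by continuous variables, remain open here.

## A Appendix

Write $\mathbb E_k=\mathbb E(\cdot\mid W=k)$. In A.2 and A.3, the positive constants $c,C$ depend only on $\zeta$ and $B$; recall that $K\le1/\zeta$. Asymptotic statements are proved along an arbitrary sequence of laws in the model, which gives uniformity.

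### A.1 Proof of Lemma 1

Put $D=2(r+1)(n^{C_1}+|\psi(0)|+1)$. Round every parameter toward zero on a grid of mesh $h$. This creates no new connection. By induction, the units in layer $l$ are bounded by $D^l$. Their largest change $e_l$, before or after activation, satisfies
$$
e_l\le rn^{C_1}e_{l-1}+rhD^{l-1},
$$
so $e_l\le lhD^l$. The sigmoid and the clipping maps are 1-Lipschitz. Hence $h=(nHD^H)^{-1}$ gives error at most $1/n$.

There are at most $(p+1)^s$ choices of inputs. Given the inputs, each of the at most $r$ nonzero parameters has at most $H(\bar L+s+2)^2$ possible positions and $2n^{C_1}/h+1$ possible values. Taking logarithms and using $s\le r\le n$ proves the claim. ∎

### A.2 Proof of Theorem 1

Let $\ell_*$ be the loss at the true functions. Then
$$
\ell_f-\ell_*=(\pi_f-\pi^*)(\pi_f+\pi^*-2A)+(\mu_f-\mu^*)(\mu_f-\mu^*-2U).
$$
Its expectation is $d^2(f)$. Its absolute value is at most $C(1+|U|)(|\pi_f-\pi^*|+|\mu_f-\mu^*|)$, and the last factor is bounded. Assumption 1 and $w_k\ge\zeta$ therefore give
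$$
\mathbb E_k|\ell_f-\ell_*|^j\le j!\,C^jd^2(f),\qquad\mathbb E_k|\ell_f|^j\le j!\,C^j\qquad(j\ge2). \tag{A1}
$$
Expanding the exponential shows that, for $|t|\le c$,
$$
\log\mathbb E_k e^{t\{\ell_f-\ell_g-\mathbb E_k(\ell_f-\ell_g)\}}\le Ct^2\{d^2(f)+d^2(g)\}, \tag{A2}
$$
$$
\log\mathbb E_k e^{t(\ell_f-\mathbb E_k\ell_f)}\le Ct^2. \tag{A3}
$$

For $b\ge0$, call a score $Q$ *$b$-accurate* if there is a number $a$ such that
$$
|Q(f)-a-d^2(f)|\le\tfrac14d^2(f)+b\qquad\text{for all }f\in\mathcal F_0.
$$
For such a score and any $\kappa\ge0$,
$$
Q(g)\le Q(f)+\kappa\quad\Longrightarrow\quad d^2(g)\le\tfrac53d^2(f)+\tfrac83b+\tfrac43\kappa. \tag{A4}
$$
Let $\mathcal F_1=\{f\in\mathcal F:q(S_f)\ge\eta/2\}$, a nonrandom set, and put $C_0=16/\zeta$.

**Lemma A1.** *Consider a batch of size $m$, and let $x\ge1$ satisfy $m\eta\ge C_0(\Gamma+x)$. With probability at least $1-Ce^{-x}$, the following holds: if $\mathcal F_0\subset\mathcal F_1$ and $Q$ is $b$-accurate, then $Q'$ is $(b/4+Cx^2\delta_m)$-accurate.*

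*Proof.* **Step 1: counts.** For $f\in\mathcal F_1$, the count $|I_k(f)|$ is binomial with mean at least $\zeta m\eta/2$. For $f,g\in\mathcal F_1$, the count $|I_k(f)\cap I_k(g)|$ is binomial with mean at least $\zeta m\nu$. Let $\underline m$ be the smallest of these joint counts. The Chernoff and Hoeffding inequalities, with a union bound, show that with probability at least $1-Ce^{-x}$,
$$
\min_{k,\,f\in\mathcal F_1}|I_k(f)|\ge\zeta m\eta/4,\qquad\max_k|\hat w_k-w_k|\le\sqrt{x/m}, \tag{A5}
$$
and
$$
\underline m\ge\zeta m\nu/2\quad\text{if }m\nu\ge C_0(\Gamma+x). \tag{A6}
$$

Condition on the pairs $(W_i,R_i)$ of all subjects and on the data of the earlier batches. Suppose that (A5), (A6) and the two premises of the lemma hold. The set $\mathcal F_0$, the score $Q$, the index sets and the references are now fixed. By Assumption 2, the $Z_i$ in the current batch are independent, with laws $\mathbb P(\cdot\mid W=W_i)$.

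Put $v_f=d^2(f)+b$. If $f\in\mathcal F_0$ and $i\in I_k(f)$, then $Q(g_0)\le Q(g_i)\le Q(f)$. By (A4),
$$
d^2(g_0)\le3v_f,\qquad d^2(g_i)\le3v_f. \tag{A7}
$$

Let $\varepsilon_k(g)=\hat D_k(g)-\mathbb E_k(\ell_g-\ell_{g_0})$ and $a'=\sum_k\hat w_k\mathbb E_k(\ell_*-\ell_{g_0})$. From (3),
$$
Q'(f)-a'-d^2(f)=\sum_k(\hat w_k-w_k)\mathbb E_k(\ell_f-\ell_*)+\sum_k\hat w_k\{\mathrm I_k(f)+\mathrm{II}_k(f)\}. \tag{A8}
$$
Here $\mathrm I_k(f)$ is the average over $I_k(f)$ of the centered variables $\ell_f(Z_i)-\ell_{g_i}(Z_i)$, and $\mathrm{II}_k(f)$ is the average over $I_k(f)$ of $\varepsilon_k(g_i)$. By (A1) and (A5), the first sum in (A8) has absolute value at most
$$
Cd(f)\sqrt{x/m}\le v_f/12+Cx/m. \tag{A9}
$$

**Step 2: differences from the references.** Let $\theta>0$ be a small constant. By (A2) with $t=\pm\theta$, (A7) and Markov's inequality,
$$
|\mathrm I_k(f)|\le C\theta v_f+\frac{\Gamma+x}{\theta|I_k(f)|}
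$$
except with probability $2e^{-\Gamma-x}$. Take $\theta$ small enough and sum over $f$ and $k$. With probability at least $1-2Ke^{-x}$,
$$
|\mathrm I_k(f)|\le v_f/12+Cx\Gamma/(m\eta)\qquad\text{for all }f\in\mathcal F_0\text{ and all }k. \tag{A10}
$$

**Step 3: errors of the references.** Put $h=\sqrt{\lambda m\eta}$, $h_*=\max(h,\underline m)$ and $t=\theta h_*$.

If $\hat D_k(g)$ uses the intersection, it averages at least $h_*$ terms. Then (A2) gives
$$
\log\mathbb Ee^{\pm t\varepsilon_k(g)}\le C'\theta t\{d^2(g)+d^2(g_0)\},
$$
where $C'$ does not depend on $\theta$.

Otherwise $\underline m<h$, so $h_*=h$. Also $h\le m\eta$, since $\lambda\le\Gamma\le m\eta$. The Cauchy–Schwarz inequality, (A3) and (A5) give, for small $\theta$,
$$
\log\mathbb Ee^{\pm t\varepsilon_k(g)}\le Ct^2/(m\eta)=C\theta^2\lambda\le\lambda.
$$

In both cases, the variables
$$
M_i=t\left[\,|\varepsilon_{W_i}(g_i)|-C'\theta\{d^2(g_i)+d^2(g_0)\}\right]
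$$
satisfy $\mathbb Ee^{M_i}\le2e^\lambda$. They need not be independent. By Markov's inequality, $\sum_ie^{M_i}\le me^{\lambda+x}$ with probability at least $1-2e^{-x}$.

On this event, Jensen's inequality gives, for every subset $I$ of the batch with $|I|\ge\zeta m\eta/4$,
$$
\frac1{|I|}\sum_{i\in I}M_i\le\log\frac{me^{\lambda+x}}{|I|}\le Cx\lambda.
$$
This is a version of the selection-bias argument of Russo and Zou (2016). Take $I=I_k(f)$, use (A7), and choose $\theta$ so that $6C'\theta\le1/12$. We obtain
$$
|\mathrm{II}_k(f)|\le v_f/12+Cx\lambda/h_*\qquad\text{for all }f\in\mathcal F_0\text{ and all }k. \tag{A11}
$$

**Step 4: the size of $\lambda/h_*$.** We claim that $\lambda/h_*\le Cx\delta_m$. We always have $\lambda/h_*\le\sqrt{\lambda/(m\eta)}$, which proves the claim if the first entry attains the minimum in (2). If $m\nu\ge C_0(\Gamma+x)$, the claim follows from this bound and (A6).

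In the remaining case, $\lambda/(m\nu)<\sqrt{\lambda/(m\eta)}$ and $m\nu<C_0(\Gamma+x)$. The first inequality is equivalent to $\sqrt{\lambda/(m\eta)}<\nu/\eta$. Hence
$$
\lambda/h_*<\nu/\eta<C_0(\Gamma+x)/(m\eta)\le Cx\delta_m.
$$

Combining (A8)–(A11) now yields $|Q'(f)-a'-d^2(f)|\le v_f/4+Cx^2\delta_m$ for all $f\in\mathcal F_0$. ∎

**Proof of Theorem 1.** Let $\bar f\in\mathcal F$ approximate $f^\circ$ as in Lemma 1. Then $q(S_{\bar f})\ge\eta$ and $d(\bar f)\le\varpi+2/n$.

With probability tending to one, each stratum has at least $\zeta n/2$ subjects. Conditionally on such strata, Bernstein's inequality bounds each of the following probabilities by $Ce^{-c\xi^2N}$: that $\bar f$ is excluded from $\mathcal F_0$, and that a given $f$ with $q(S_f)<(1-2\xi)\eta$ is included. Since $\xi\to0$ and $\xi^2N/\Gamma\to\infty$, with probability tending to one,
$$
\bar f\in\mathcal F_0\subset\{f\in\mathcal F:q(S_f)\ge(1-2\xi)\eta\}\subset\mathcal F_1. \tag{A12}
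$$

Fix $x\ge1$ and apply Lemma A1 to batch $j$ with $x+j$ in place of $x$. Its sample size condition holds for all $j\le J$ once $n$ is large, because
$$
m_j\eta\ge\sqrt{N\Gamma}/4,\qquad\Gamma+x+J=o(\sqrt{N\Gamma}).
$$
The initial score is $(1+4B^2)$-accurate, and $\delta_{m_j}\le2^{j+1}\delta_n$. Batch $j$ is followed by $j-1$ further updates. Thus, with probability at least $1-Ce^{-x}-o(1)$, the final score is $b$-accurate with
$$
b\le4^{-J}(1+4B^2)+C\sum_{j=1}^J4^{1-j}(x+j)^2\,2^{j+1}\delta_n\le Cx^2\delta_n.
$$

Since $Q(\hat f)\le Q(\bar f)$, (A4) gives
$$
d^2(\hat f)\le\tfrac53(\varpi+2/n)^2+\tfrac83b\le2\varpi^2+Cx^2\delta_n.
$$
This proves (a).

For (b), accuracy gives $Q(\bar f)-Q(\hat f)\le\frac54d^2(\bar f)+2b=o_P(\kappa_n)$. Hence $\hat S\subset S_{\bar f}\subset S_{f^\circ}$ with probability tending to one.

Conversely, every $f$ in the intersection satisfies $Q(f)\le Q(\bar f)+\kappa_n$. By (A4), with probability tending to one, all these $f$ satisfy
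$$
d^2(f)\le\tfrac43\kappa_n+o_P(\kappa_n)<2\kappa_n.
$$
The signal condition then forces $S_f\supset S_{f^\circ}$ for each of them. ∎

### A.3 Proof of Theorem 2

The choice of $\iota$ gives
$$
\delta_{n_0}\le\delta_n/\iota\le2\delta_n+(\delta_n/\sqrt N)^{1/2}\longrightarrow0. \tag{A13}
$$
In particular, $\Gamma=o(n_0\eta)$, so the proof in A.2 applies to the training sample. It gives $d^2(\hat f)=O_P(\varpi^2+\delta_{n_0})$. By (A12), it also gives $q(S_{\hat f})\ge(1-o(1))\eta$ with probability tending to one.

Condition on the training sample. The number of remaining subjects in stratum $k$ with $S_{\hat f}\subset R_i$ is binomial, with mean at least $(1-o(1))n'\eta w_k\to\infty$. Together with the cap in the definition of $G_k$, this yields
$$
|G_k|=(1+o_P(1))\,n'\eta w_k. \tag{A14}
$$

The usual AIPW identity is
$$
\mathbb E\varphi_f-\tau^*=\mathbb E\left[(\pi_f-\pi^*)(X)\left\{\frac{(\mu_f-\mu^*)(X,1)}{\pi_f(X)}+\frac{(\mu_f-\mu^*)(X,0)}{1-\pi_f(X)}\right\}\right].
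$$
Also, (1) is Lipschitz in the three clipped function values, with constant $C(1+|U|)$. Assumption 1 therefore implies
$$
|\mathbb E\varphi_f-\tau^*|\le Cd^2(f),\qquad\mathbb E_k(\varphi_f-\varphi_*)^2\le Cd^2(f),\qquad\mathbb E_k(\varphi_f^4+\varphi_*^4)\le C. \tag{A15}
$$

Decompose
$$
\hat\tau-\tau^*=(\mathbb E\varphi_{\hat f}-\tau^*)+\sum_k(\tilde w_k-w_k)\mathbb E_k\varphi_{\hat f}+\sum_k\tilde w_k(\bar\varphi_k-\mathbb E_k\varphi_{\hat f}). \tag{A16}
$$
By (A13) and (A15), the first term is $O_P(\varpi^2+\delta_n+N^{-1/2})$. The second is $O_P(n^{-1/2})$. Given also the pairs $(W_i,R_i)$, the sets $G_k$ are fixed and their observations are independent draws from the stratum laws. By (A14), the third term is $O_P(N^{-1/2})$. This proves (a).

Under (4), $\varpi^2+\delta_n=o(N^{-1/2})$. Hence $\iota\to0$, $n'/n\to1$ and $\delta_{n_0}=o(N^{-1/2})$. The first term of (A16) is then $o_P(N^{-1/2})$. By (A15), replacing $\varphi_{\hat f}$ with $\varphi_*$ in the other two terms changes them by $o_P(N^{-1/2})$. Denote the resulting terms, multiplied by $\sqrt N$, by $T_1$ and $T_2$.

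Every subsequence has a further subsequence along which
$$
\eta\operatorname{Var}\{\mathbb E(\varphi_*\mid W)\}\to v_1,\qquad\mathbb E\operatorname{Var}(\varphi_*\mid W)\to v_2,
$$
with $v_1+v_2\ge v_0$. Lyapunov's theorem gives $T_1\to\mathrm N(0,v_1)$ in distribution.

Given the training sample and the pairs $(W_i,R_i)$, the variable $T_1$ is fixed and $T_2$ is a sum of independent centered terms. By (A14), its conditional variance tends to $v_2$ in probability, and the fourth moments of its terms sum to $O_P(1/N)$. Its conditional characteristic function therefore tends to $e^{-t^2v_2/2}$ in probability. It follows that $T_1+T_2\to\mathrm N(0,v_1+v_2)$, which proves normality.

Finally, (A14), (A15) and Chebyshev's inequality give
$$
\bar\varphi_k-\mathbb E_k\varphi_*=o_P(1),\qquad\hat v_k-\operatorname{Var}(\varphi_*\mid W=k)=o_P(1).
$$
Thus $\hat V-V=o_P(1)$. The coverage statement follows from Slutsky's lemma. ∎

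### A.4 Proof of Theorem 3

**A family of laws.** Put $T=2A-1$ and let $Y\in\{-1,1\}$. Suppose that $u=u(X)$ is uniform on $\{-1,1\}$, and let $0\le\beta\le1/3$. Given $X$, let $(T,Y)$ have density
$$
1+\beta u(T+Y) \tag{A17}
$$
with respect to the uniform law on $\{-1,1\}^2$. The marginal law of $(T,Y)$ is uniform, so a subject without recorded covariates carries no information. The density is at least $1/3$, and
$$
\pi^*=\frac{1+\beta u}2,\qquad\mu^*=\frac{\beta u-\beta^2T}{1-\beta^2},\qquad\tau^*=\tau(\beta):=-\frac{2\beta^2}{1-\beta^2}. \tag{A18}
$$
Draw the potential outcomes independently of $A$ given $X$. Assumption 1 then holds. Since $|\mu^*|\le1/2$, we have $V\ge3$. Also, $\tau'(\beta)\le-1$ on $[1/4,1/3]$.

If $u$ is a sum of at most $s$ coordinates, then for large $n$ a member of $\mathcal N$ using only those coordinates represents (A18) exactly on the support of $X$. Indeed, choose two points at which $\psi$ takes different values. One unit per layer can carry a binary variable by mapping its two values affinely to these points. Use one such path for $u$ and another for $A$ after the treatment layer. Both the logit of $\pi^*$ and $\mu^*$ are affine in these binary variables. The construction needs at most $2s+5H$ bounded parameters.

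Unused coordinates are set to zero below. In each construction the full pattern has probability at least $\nu$, so Assumption 3(b) holds.

**Reduction to testing.** Let $P_0$ be a null law for one observed record, and let $P_\sigma$ be alternatives with likelihood ratios $L_\sigma$. Put $\Omega(\sigma,\sigma')=\mathbb E_0(L_\sigma-1)(L_{\sigma'}-1)$. The uniform mixture of the laws $P_\sigma^n$ has chi-square divergence from $P_0^n$ given by
$$
1+\chi^2=\mathbb E_{\sigma,\sigma'}\{1+\Omega(\sigma,\sigma')\}^n\le\mathbb E_{\sigma,\sigma'}e^{n\Omega(\sigma,\sigma')}, \tag{A19}
$$
where $\sigma,\sigma'$ are independent. If $\chi^2\le1/4$, the total variation distance is at most $1/4$.

Suppose in addition that the target under every alternative is at distance at least $\Delta$ from its null value. Consider the test that rejects when the estimate is at least $\Delta/2$ from the null value. Its two error probabilities sum to at least $3/4$. Hence, under some law, the estimation error is at least $\Delta/2$ with probability at least $3/8$.

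For the nuisance functions we use the $L^2$ distance under the common law of $X$. For the outcome it suffices to separate
$$
\tfrac12\{\mu^*(x,0)+\mu^*(x,1)\}=\frac{\beta u(x)}{1-\beta^2},
$$
because both treatment probabilities are at least $1/3$. We treat each term of the lower bound separately and then take the largest.

In the first three constructions, all covariates are recorded with probability $\eta$, and none otherwise.

**The term $N^{-1/2}$.** Let $u=X_1$, and compare $\beta=1/4$ with $\beta=1/4+c/\sqrt N$. Then $\Omega\le Cc^2/n$, so $\chi^2\le1/4$ for small $c$. The treatment effects differ by at least $c/\sqrt N$.

**The term $s\log p/N$.** We use a sparse mixture in the style of Cai and Guo (2017). Form $s$ blocks of $M=\lfloor p/s\rfloor$ coordinates. To generate $X$, choose one block uniformly, fill it with independent uniform signs, and set the other blocks to zero.

Let $S$ contain one coordinate from each block, and put $u_S=\sum_{j\in S}X_j$. The null has $\beta=0$. The alternative indexed by $S$ has $u=u_S$ and $\beta^2=s\log p/(12N)=o(1)$. Then $\Omega(S,S')=2\eta\beta^2|S\cap S'|/s$. Since $|S\cap S'|$ is binomial with parameters $s$ and $1/M$,
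$$
1+\chi^2\le\exp\{(s/M)\,p^{1/6}\}\le\exp(2p^{-1/6})\longrightarrow1.
$$
By (A18), the treatment effect separation and both squared nuisance separations are at least $c\beta^2$.

**The term $\varpi^2$.** This is a random-sign construction of the kind used by Balakrishnan et al. (2023). Let $X_1$ be uniform on $M$ points, and let $X_2$ be an independent uniform sign. For a sign function $\sigma$ on these points, put $u_\sigma=\sigma(X_1)X_2$.

The null has $\beta=0$ and the alternatives have $\beta=c\varpi$. For small $c$, the zero network satisfies Assumption 3(a). We have $\Omega(\sigma,\sigma')=2\eta\beta^2\langle\sigma,\sigma'\rangle/M$, so
$$
1+\chi^2\le\exp(2N^2\beta^4/M).
$$
This is at most $5/4$ for large $M$. All three separations are again at least $c\beta^2$.

**The term involving $\nu$.** Put $M=\lfloor1/\eta\rfloor-2\ge1$ and
$$
\epsilon=c_0\min\{\sqrt{\lambda/N},\ \lambda/(n\nu)\},
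$$
where $c_0\le1$ is a small constant. For large $n$, $\epsilon\le1/8$ and $M+1\le p$.

Label $M+1$ coordinates as $u_0,\dots,u_M$. Let $u_0$ be a uniform sign. Obtain each of $u_1,\dots,u_M$ by flipping $u_0$ independently with probability $\epsilon$. Write $\rho=1-2\epsilon$. Each singleton pattern $\{0\},\dots,\{M\}$ has probability $\eta$, the full pattern has probability $\nu$, and the empty pattern takes the remaining probability.

The null is (A17) with $u=u_0$ and $\beta=\beta_0=1/4$. Alternative $j\in\{1,\dots,M\}$ has $u=u_j$ and $\beta=\beta_1=\beta_0/\rho\le1/3$. The difference of their conditional densities is
$$
(\beta_1u_j-\beta_0u_0)(T+Y). \tag{A20}
$$
Its first factor has mean zero given all coordinates other than $u_j$. Therefore $L_j=1$ on every pattern that omits $j$.

On the pattern $\{j\}$, the two laws have the form (A17) with coefficients $\beta_0/\rho$ and $\beta_0\rho$. This pattern contributes at most $C\eta\epsilon^2$ to $\Omega(j,j)$.

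The full pattern contributes to $\Omega(j,l)$ the amount
$$
\nu\,\mathbb E\,\frac{(\beta_1u_j-\beta_0u_0)(\beta_1u_l-\beta_0u_0)(T+Y)^2}{1+\beta_0u_0(T+Y)},
$$
where $(T,Y)$ is uniform and independent of $X$. For $j\ne l$ this is zero, since the first two factors are independent and centered given $u_0$. For $j=l$ it is at most $C\nu(\beta_1^2-\beta_0^2)\le C\nu\epsilon$.

Thus $\Omega(j,l)=0$ for $j\ne l$, and (A19) gives
$$
\chi^2\le\frac{e^{Cn(\eta\epsilon^2+\nu\epsilon)}-1}M\le\frac{e^{2Cc_0\lambda}-1}M.
$$
Since $\log(1+M/4)\asymp\lambda$, this is at most $1/4$ for small $c_0$.

The treatment effects differ by at least $\beta_1-\beta_0\ge\epsilon/2$. On the event $u_j\ne u_0$, which has probability $\epsilon$, both the propensity scores and the averaged outcome functions differ by at least $1/4$. Their squared separations are therefore at least $\epsilon/16$. This completes the proof of (a) and (b).

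**Part (c).** We adapt the analyticity argument of Hirano and Porter (2012). Use two coordinates $u_0,u_1$. Give each singleton pattern probability $\eta$, the full pattern probability $\nu$, and the empty pattern the rest.

For fixed real $h$ and large $n$, put $\beta_0=1/4$ and $\beta_1=1/4+h/\sqrt n$. Under $P_h$, the coordinate with the larger coefficient plays the role of $u$ in (A17), with that coefficient. The other coordinate equals $u$ times an independent sign with mean $\min(\beta_0,\beta_1)/\max(\beta_0,\beta_1)$. Then $(u_j,T,Y)$ has density $1+\beta_ju_j(T+Y)$ for both $j$. With $\tau_0=\tau(1/4)$,
$$
\tau^*(P_h)=\tau_0\quad(h\le0),\qquad\tau^*(P_h)\le\tau_0-h/\sqrt n\quad(h>0). \tag{A21}
$$

Define $\tilde P_h$ by replacing the law of the full records under $P_h$ with their law under $P_0$. These two conditional laws differ by $O(|h|/\sqrt n)$ in total variation. Hence $P_h^n$ and $\tilde P_h^n$ differ by $O(|h|\sqrt n\,\nu)=o(1)$. Moreover,
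$$
\frac{d\tilde P_h}{dP_0}=1+\frac{h\gamma}{\sqrt n},\qquad
\gamma=\mathbf 1\{R=\{1\}\}\frac{u_1(T+Y)}{1+u_1(T+Y)/4},
$$
where $\gamma$ is bounded and centered under $P_0$.

For an estimator $\tilde\tau$, consider the polynomial
$$
F_n(h)=\mathbb E_0\left[\mathbf 1\{\tilde\tau>\tau_0\}\prod_{i=1}^n\left(1+\frac{h\gamma_i}{\sqrt n}\right)\right].
$$
For fixed real $h$, $F_n(h)=P_h^n(\tilde\tau>\tau_0)+o(1)$. For complex $h$, the Cauchy–Schwarz inequality gives $|F_n(h)|\le e^{C|h|^2}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $F$.

Suppose that $\mathbb P(\tilde\tau>\tau^*)\to1/2$ uniformly. By (A21), $F=1/2$ on the negative real axis, and hence everywhere. For every $h>0$, along this subsequence,
$$
P_h^n\{\sqrt n(\tilde\tau-\tau^*)>h\}\ge P_h^n(\tilde\tau>\tau_0)\longrightarrow1/2.
$$
Since $h$ is arbitrary, $\tilde\tau$ is not uniformly root-$n$ consistent. ∎

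### A.5 Proof of Proposition 1

Let $W$ be uniform on $\{1,\dots,K\}$. Use $K$ pairs of coordinates $(X_{k,+1},X_{k,-1})$, of which only pair $W$ is nonzero. Draw an independent uniform sign $e$ and record every coordinate except $X_{W,-e}$. This mechanism is the same under all the laws below.

For $\sigma\in\{-1,1\}^K$, put $u=\sum_kX_{k,\sigma_k}$. These $K$ coordinates are recorded together with probability $1/2$ in each stratum. Under $P_\sigma$, let $u$ be a uniform sign independent of $W$, and use (A17) with $\beta=1/4+\epsilon$. Let the other coordinate of pair $W$ equal $u$ times an independent sign with mean $(1/4-\epsilon)/(1/4+\epsilon)$. Let $P_0$ be the law with $\epsilon=0$, which does not depend on $\sigma$.

Writing $v=X_{W,e}$, the likelihood ratio of one record is
$$
L_\sigma=1+\epsilon\,\sigma_We\,\frac{v(T+Y)}{1+v(T+Y)/4}.
$$
Hence $\Omega(\sigma,\sigma')=C\epsilon^2\langle\sigma,\sigma'\rangle/K$ for a numerical constant $C$. By (A19),
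$$
1+\chi^2\le\exp\{C^2n^2\epsilon^4/(2K)\}.
$$
Take $\epsilon=cK^{1/4}n^{-1/2}$ with $c$ small. Since $K\le s\le n$, we have $\epsilon\le1/12$ for large $n$. Then $\chi^2\le1/4$, while the treatment effects differ by at least $\epsilon$. The testing reduction in A.4 completes the proof. ∎
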